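# Self-organized Formation along Arbitrary Curves with One Informed Robot and One Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which shapes a chain of robots can form when only one robot knows the target. The chain has $n$ links, with the informed robot at one end and a resting anchor at the other. The followers have no labels, memory or communication. Each applies the same bistable attraction–repulsion law to its two neighbors along common coordinate axes. Time is continuous, measurements are exact, and collisions are ignored.

For every law in a broad class and $3/n\le\varepsilon\le1$, we prove that all robots can be brought within $\varepsilon n$ rest lengths of any configuration whose links are at most one rest length per coordinate. The resulting formation is exponentially stable without further input. For bounded inputs and $\varepsilon$ below a constant, the optimal worst-case time from a straight chain is $\Theta(n^2/\varepsilon)$.

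We also design a local feedback law that starts from any configuration with links below a known bound, determines $n$, and forms the target in polynomial time. For laws whose stable branches have slope bounded away from zero, its time is $O(n^2\log n/\varepsilon)$.

## I. INTRODUCTION

A formation controller has to store the desired shape somewhere. Displacement-based and distance-based methods store it in quantities assigned to pairs of neighbors [2], and affine methods store it in the interaction weights [3]. In boundary-controlled deployment, the curve belongs to a family determined by the followers' coefficients [4], or the followers are given their local part of it [5]. Other methods use an image of the target or its moments, together with communication [6], [7]. Swarms that follow purely local rules do grow patterns [8], but the user has little control over which pattern appears.

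Yang, Xiao, Lyu, Zhou and Fang [1] proposed a way between these extremes. Most robots of a ring only move towards the midpoint of their neighbors. A few informed robots count the others by exciting them, and then become the vertices of a polygon. Every corner requires an informed robot, and the extension to more general shapes is left open in [1].

We show that one informed robot and one anchor suffice for arbitrary curves once a short-range repulsion is added to the midpoint rule. Along each axis, a link then has two rest values, $+1$ and $-1$. The informed robot sets all these signs by its own motion, and the positions of the followers store the shape. Unlike in [1], the followers need common axis directions, and the target is approximated. We work in continuous time with exact measurements and do not model collisions.

The results hold for every law satisfying Assumption 1, every target with links of at most unit length per coordinate, and every error tolerance $\varepsilon n$ with $3/n\le\varepsilon\le1$.

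1. From any configuration with links below a known bound, the informed robot finds $n$ in time $O(n^2\log n)$, without a prior bound on $n$ (Theorem 1).
2. Using only its own link, its displacement and a clock, it then forms the target in polynomial time. The time is $O(n^2\log n/\varepsilon)$ for laws of order one, such as the midpoint rule with saturated repulsion (Theorem 2).
3. From a straight chain of known size, bounded open-loop pulses form the target in time $O(n^2/\varepsilon)$ (Theorem 3).
4. For $\varepsilon$ below a constant, some targets require time $\Omega(n^2/\varepsilon)$ from that chain, for every motion of the informed robot that keeps its own link bounded (Theorem 4).

At fixed relative accuracy, an arbitrary curve therefore takes the same order of time, $n^2$, that the midpoint rule needs to straighten one edge.

The switching mechanism comes from soft robotics. Ben-Haim, Salem, Or and Gat [9] showed that one inflow can select the states of identical bistable chambers in series, with a stability analysis and experiments on up to five chambers. Their model has the same form as our scalar equation (4). Peretz et al. [10] produced patterns by sending successive transition fronts, and we use that idea. Later designs address single elements through deliberate differences between them [11], [12]. Global controllability of triangular systems with unrestricted inputs is treated in [13], and invariant regions and moving interfaces for lattice equations of this type are studied in [14]. To our knowledge, these works give neither time bounds for all $n$ under a fixed input bound, nor a matching lower bound, nor a boundary feedback law for a chain of unknown size and state.

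Section II gives the model and its basic properties. Section III treats the estimation, and Section IV the feedback law. Section V determines the optimal time, and Section VI concludes. The technical lemmas are proved in the Appendix.

## II. PRELIMINARIES

### A. Notations

We write $y^+=\max\{y,0\}$ and $\Delta z_i=z_{i-1}-2z_i+z_{i+1}$. The maximum norm is $\|\cdot\|$. Relations involving time derivatives hold almost everywhere. Constants in $O(\cdot)$ depend only on the law $\phi$ and the bound $G$ introduced below. Summation by parts reads
$$\sum_{i=1}^m(f_i\Delta z_i-z_i\Delta f_i)=f_mz_{m+1}-f_{m+1}z_m+f_1z_0-f_0z_1. \tag{1}$$

### B. Chain graph and coupling law

Robots $0,\dots,n$, with $n\ge2$ and positions $q_i\in\mathbb R^2$, form a fixed chain graph. This is a ring in which the edge between robots $n$ and $0$ is not used. Robot $0$ is informed and robot $n$ is the anchor. The dynamics are
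$$\begin{aligned}
\dot q_0&=\Phi(q_1-q_0)+u,\\
\dot q_i&=\Phi(q_{i-1}-q_i)+\Phi(q_{i+1}-q_i),\qquad 0<i<n,\\
\dot q_n&=0,
\end{aligned}\tag{2}$$
where $\Phi$ applies a scalar function $\phi$ to each coordinate. The choice $\phi(y)=y$ gives the midpoint rule.

**Assumption 1.** The function $\phi$ is odd and locally Lipschitz, and $\phi(1)=0$. For some $a\in(0,1)$, it is strictly decreasing on $[0,a]$, and strictly increasing and unbounded on $[a,\infty)$. Its difference quotients have a positive lower bound on each compact subinterval of $(a,\infty)$. For some $\nu\ge1$, called the *order*,
$$\liminf_{s\downarrow0}\ s^{-\nu}\big(\phi(a+s)-\phi(a)\big)>0.$$

For example, $\phi(y)=y-\operatorname{sat}(2y)$ has order $1$, where $\operatorname{sat}$ clips to $[-1,1]$. The cubic $y^3-y$ has order $2$.

Put $\theta=\phi(-a)>0$, and let $c>1$ solve $\phi(c)=\theta$. Then $\phi(y)>\theta$ exactly when $y>c$. Fix $G\ge c+1$ and put $U=\phi(G)$. By compactness, there are $0<\lambda\le\Lambda$ such that $\phi$ is $\Lambda$-Lipschitz on $[-G,G]$ and
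$$U-\phi(y)\ge\lambda(G-y)\qquad\text{for }|y|\le G, \tag{3a}$$
$$|\phi(y)-\phi(z)|\ge\lambda|y-z|\qquad\text{for }y\in[a,G],\ z\in\{1,c\}, \tag{3b}$$
$$\theta-\phi(y)\ge\lambda(\hat y-y)^\nu\qquad\text{for }a\le|y|\le c. \tag{3c}$$
Here $\hat y=c$ for $y>0$ and $\hat y=-a$ for $y<0$.

**Remark 1.** Among rules of the form (2) with an odd map $\Phi$, both departures from the midpoint rule are needed. At an equilibrium, all the vectors $\Phi(q_{i-1}-q_i)$ are equal. If $\Phi$ is injective, the chain is therefore straight. If $\Phi$ commutes with all rotations and reflections, then $\Phi(y)$ is parallel to $y$, so the common value vanishes at a non-collinear equilibrium. The links can then be rotated independently without any follower reacting.

### C. Problem formulation

A target $q^*$ is *admissible* if $q_n^*=q_n$ and $\|q^*_{i-1}-q^*_i\|\le1$ for all $i$. Any curve of length at most $n$ that ends at the anchor, open or closed, gives an admissible target when sampled evenly.

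The target is *formed with accuracy $\varepsilon$ in time $T$* if:

- $\|q_i(t)-q_i^*\|\le\varepsilon n$ for all $i$ and all $t\ge T$;
- $u=0$ after time $T$, and $q$ converges to an exponentially stable equilibrium.

The objective is to achieve this with $\|u\|\le U$. At $\varepsilon=3/n$, every robot ends within three rest lengths of its target, whatever the size of the group.

### D. Basic properties

The coordinates in (2) are decoupled. We treat one coordinate $x_i$, with a scalar input $u$, and run each procedure on both coordinates in parallel.

Link $i$ has *gap* $g_i=x_{i-1}-x_i$ and *tension* $\tau_i=\phi(g_i)$. Set $\tau_0=u$ and $\tau_{n+1}=\tau_n$. Then
$$v_i:=\dot x_i=\tau_i-\tau_{i+1},\qquad \dot g_i=v_{i-1}-v_i=\Delta\tau_i. \tag{4}$$
For a *pattern* $\sigma\in\{-1,1\}^n$, let
$$\Omega_\sigma=\{g:\ a\le\sigma_ig_i\le c\ \text{ for all }i\}.$$
We also use the potential $W(y)=\int_1^y\phi$, which is nonnegative and vanishes at $\pm1$.

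**Lemma 1.** The following statements, and their mirror images under $(g,u)\mapsto(-g,-u)$, hold on any time interval.

(a) Let $z\ge c$. Suppose $\tau_{k-1}\le\phi(z)$ throughout, and also $\tau_{l+1}\le\phi(z)$ if $l<n$. Then the condition $g_k,\dots,g_l\le z$ persists.

(b) Suppose $\tau_{i-1}\le\theta$ throughout, and also $\tau_{i+1}\le\theta$ if $i<n$. Then $g_i\le-a$ persists.

(c) Suppose $|\tau_j|\le\theta$ throughout, where $j\ge0$. Then the condition that $a\le\sigma_ig_i\le c$ for all $i>j$ persists.

In particular, if $|u|\le U$, the bounds $|g_i|\le G$ persist, and then $|v_i|\le2U$.

**Lemma 2.**

(a) Let $\dot d_i=\Delta w_i$, where $w_i\ge0$ if $d_i>0$ and $w_i\le0$ if $d_i\le0$. Then $\frac{d}{dt}d_i^+\le\Delta(w^+)_i$.

(b) Let $y_i,z_i\ge0$ satisfy $\dot y_i\le\Delta z_i$ for $1\le i\le m\le n$. Assume either $z_0=0,\ z_{m+1}=z_m$, or $z_0=z_1,\ z_{m+1}=0$. Then $Y=\sum y_i$ is nonincreasing, and
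$$\int_{t_0}^{t}\sum_{i=1}^m z_i\le n^2Y(t_0).$$
If also $z_i\ge\lambda y_i$, then $Y$ at least halves in every period $2n^2/\lambda$.

(c) Let $u=0$. Suppose that initially $g\in\Omega_\sigma$, or that $g\in[-G,-a]^n$ and $\sigma\equiv-1$. Then $\sum|g_i-\sigma_i|$ is nonincreasing and at least halves in every period $2n^2/\lambda$.

Both lemmas are proved in Appendix A. By Lemma 2(c), each pattern is an exponentially stable equilibrium. Its basin contains the box $\Omega_\sigma$, whose width does not depend on $n$.

## III. DISTRIBUTED ESTIMATION

Robot $0$ knows $\phi$ and $G$. It measures $g_1$, its own displacement and time, so it knows $x_0$ in a frame based at its starting point. As in [1], it counts the chain by exciting one end. Here the excitation also erases the unknown initial state.

Let $\eta=\min\{1-a,c-1\}/8$. The procedure has three steps.

1. Apply $u=U$. Let $N$ be the first integer $k\ge1$ for which the displacement of robot $0$ at time $13Gk^2/\lambda$ is at most $k/4$.
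2. Put $T_r=(2N^2/\lambda)\lceil\log_2(2GN/\eta)\rceil$. Apply $u=U$ for a further time $T_r$, and record the position $x_+$ of robot $0$. Then apply $u=-U$ for time $T_r$, and record its position $x_-$.
3. Apply $u=0$ for time $T_r$.

**Theorem 1.** Under Assumption 1, suppose $|g_i(0)|\le G-1$ for all $i$. The procedure ends in time $O(n^2\log n)$, with $g\in\Omega_{(-1,\dots,-1)}$. The integer nearest to $(x_+-x_-)/(2G)$ is $n$. The estimate $\hat x_n=(x_++x_-)/2$ satisfies $|\hat x_n-x_n|\le\eta$.

*Proof:* While $u=U$, put $d_i=G-g_i\ge0$ and $w_i=U-\tau_i$. Then $\dot d_i=\Delta w_i$, $w_0=0$, $w_1=v_0\ge0$ and $d_i(0)\ge1$. By (3a), $w_i\ge\lambda d_i$.

We first show that $N>n$. Suppose that $k\le n$ and that robot $0$ has advanced by at most $k/4$ at time $T$. By (1),
$$\frac d{dt}\sum_{i\le k}(k+1-i)d_i=w_{k+1}-(k+1)v_0\ge-(k+1)v_0.$$
The sum starts at no less than $k(k+1)/2$, so it is at least $k(k+1)/4$ on $[0,T]$. Hence $\sum_{i\le k}w_i\ge\lambda k/4$ on $[0,T]$.

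On the other hand, each robot $l<k$ has advanced by at most $k/4+2Gl\le3Gk$. Since $w_i=v_0+\dots+v_{i-1}$, this gives
$$\lambda kT/4\le\int_0^T\sum_{i\le k}w_i\le3Gk^3.$$
Thus $T\le12Gk^2/\lambda$, and step 1 cannot stop at any $k\le n$. The displacement never exceeds $2Gn$, so $n<N\le\lceil8Gn\rceil$.

Lemma 2(b) now gives $\sum(G-g_i)\le\eta$ when $x_+$ is recorded. By symmetry, $\sum(G+g_i)\le\eta$ when $x_-$ is recorded. Therefore
$$nG-\eta\le x_+-x_n\le nG,\qquad -nG\le x_--x_n\le-nG+\eta,$$
which proves both estimates. After step 3, Lemma 2(c) gives $\sum|g_i+1|\le\eta$, so $g\in\Omega_{(-1,\dots,-1)}$. The time bound follows from $N=O(n)$. $\square$

## IV. FORMATION CONTROL BASED ON ESTIMATION

### A. Decomposition into sweeps

A *positive sweep of depth $j$* takes the state from $\Omega_\sigma$ to $\Omega_{\sigma'}$, where $\sigma_i'=1$ for $i\le j$ and $\sigma_i'=\sigma_i$ for $i>j$. A negative sweep is its mirror image, so it suffices to construct positive ones.

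**Lemma 3.** Let $q^*$ be admissible and $3/n\le\varepsilon\le1$. Suppose each coordinate starts in some box $\Omega_\sigma$. Then at most $7/\varepsilon$ sweeps per coordinate, followed by $u=0$ for time $O(n^2\log(2/\varepsilon))$, form $q^*$ with accuracy $\varepsilon$.

*Proof:* Put $m=\lfloor\varepsilon n/3\rfloor\ge\varepsilon n/6$. We choose a pattern $\sigma^*$ that is constant on blocks of $m$ links, starting at the anchor. The last block may be shorter. The error
$$E_i=x_n+\sum_{l>i}\sigma^*_l-x_i^*$$
satisfies $E_n=0$ and $0\le\sigma_i^*(E_{i-1}-E_i)\le2$. Give a block the sign $+1$ if the error at its start is nonpositive, and $-1$ otherwise. Then $|E_i|\le2m$ for all $i$.

The pattern has $K\le\lceil n/m\rceil\le7/\varepsilon$ maximal runs of equal signs. Let $n=j_1>\dots>j_K$ be their largest indices. Sweeps of depths $j_1,\dots,j_K$, with the signs of these runs, lead to $\Omega_{\sigma^*}$. By Lemma 2(c), $\sum|g_i-\sigma_i^*|$ then falls below $\varepsilon n/3$ within the stated time and stays there. $\square$

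### B. Control law for one sweep

By Lemma 1(c), the links beyond $j$ keep their signs as long as $g_j\le c$. We call the trajectory *safe* while this inequality has held since the start of the sweep. The difficulty is to switch link $j$ safely without observing it.

Let $\hat g_i=c$ if $\sigma_i'=1$, and $\hat g_i=-a$ otherwise. These are the gaps of the desired pattern under tension $\theta$. Robot $0$ can compute the estimated remaining displacement
$$r=\sum_{i=1}^n\hat g_i-(x_0-\hat x_n).$$
It uses two modes:
$$\textit{push: }\ u=U,\qquad\qquad \textit{wait: }\ u=\max\{\theta,\tau_1\}. \tag{5}$$
In both modes, $\theta\le u\le U$ and $v_0\ge0$. Define
$$p=\begin{cases}\dfrac{\sqrt\lambda}{\sqrt\lambda+\sqrt\Lambda},&\nu=1,\\[2mm] \dfrac1{n+1},&\nu>1,\end{cases}\qquad \rho=\frac{c-a}2,\qquad T_w=\frac{n^{\nu+1}}\lambda\max\{8,\ 4\cdot8^\nu\rho^{1-\nu}\}.$$
The sweep proceeds in stages, with $r$ evaluated at the start of each stage.

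- If $r>\rho$, wait for time $T_w$. Then push until the displacement since the start of the stage reaches $pr/8$. Omit the push if this has already happened.
- If $r\le\rho$, wait until $\tau_1\le\theta$, and end the sweep.

**Theorem 2.** Under Assumption 1, suppose $\|q_{i-1}(0)-q_i(0)\|\le G-1$ for all $i$. Let $q^*$ be admissible and $3/n\le\varepsilon\le1$; both may be chosen after $n$ has been estimated. The procedure of Section III, followed by the sweeps of Lemma 3 executed with (5), forms $q^*$ with accuracy $\varepsilon$ in time
$$O\!\left(\frac{n^2\log n}{\varepsilon}\right)\ \text{ if }\nu=1,\qquad\quad O\!\left(\frac{n^{\nu+2}\log n}{\varepsilon}\right)\ \text{ if }\nu>1.$$
At all times, $\|q_{i-1}-q_i\|\le G$ and $\|\dot q_i\|\le2U$.

To prepare the proof, put $d_i=\hat g_i-g_i$ and $w_i=\theta-\tau_i$, so that $\dot d_i=\Delta w_i$. Define
$$R=\sum_id_i,\qquad P=\sum_{i\le j}d_i^+,\qquad M=\sum_{i>j}d_i,\qquad X=\sum_i(g_i-c)^+.$$
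Then $\dot R=-v_0$ and $|r-R|\le\eta\le\rho/8$.

While the trajectory is safe, $d_i\ge0$ for $i>j$, and hence $P+M=R+X$. Moreover, Lemma 2(a) applies to every link, and $w_0^+=0$. By Lemma 2(b), $P+M$ is nonincreasing and
$$\int_{t_0}^t\sum_iw_i^+\le n^2(P+M)(t_0). \tag{6}$$
We need two further facts, proved in Appendices B and C.

**Lemma 4.** Start in $\Omega_\sigma$ and use the modes (5). At every time, $g_i>c$ implies $g_l>c$ for all $l<i$, and $\dot X\le v_0$. During a wait, $X$ is nonincreasing, and robot $0$ is at rest whenever $X>0$. During a safe wait, $X$ at least halves in every period $2n^2/\lambda$.

**Lemma 5.** If the trajectory under (5) is safe up to time $t_1$, then for $t_0\le t_1$,
$$M(t_1)\le(1-p)P(t_0)+M(t_0).$$

Lemma 5 says that the first $j$ links cannot take all the length they need from the rest of the chain. At least a fraction $p$ must come from robot $0$, which measures what it supplies.

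*Proof of Theorem 2:* We show that at the start of every stage:

- **(I)** the trajectory is safe, and would remain safe if robot $0$ waited forever;
- **(II)** either $X=0$, or $r\ge7\rho/8$ and $X\le pr/4$.

Both hold at the first stage, since $X=0$ and waiting preserves this. The proof has four steps. In steps a) to c), the stage starts with $r>\rho$, and $R_0\in[7r/8,9r/8]$ is the initial value of $R$.

*a) The wait reduces $M$ and $X$.* The wait is safe by (I), and initially $P+M\le2r$. By (6), some time $t_0$ in its second half satisfies $\sum w_i^+\le4n^2r/T_w$. By (3c) and Hölder's inequality,
$$M(t_0)^\nu\le\frac{4n^{\nu+1}r}{\lambda T_w}\le\Big(\frac r8\Big)^\nu.$$
Also $T_w/2\ge4n^2/\lambda$, so $X$ has halved twice by time $t_0$. Thus
$$M(t_0)\le r/8,\qquad X(t_0)\le pr/16. \tag{7}$$

*b) Property (I) is preserved.* This is immediate if there is no push. Otherwise, consider the trajectory that executes the stage and, if the push ends, waits forever. Suppose it becomes unsafe, and let $t_1=\inf\{t:g_j(t)>c\}\ge t_0$.

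By Lemma 4 and continuity, $d_i(t_1)\le0$ for $i\le j$. Lemma 5 and (7) give
$$R(t_1)\le M(t_1)\le(1-p)(R+X)(t_0)+pM(t_0)\le R_0-\tfrac{11}{16}pr. \tag{8}$$

However, robot $0$ has advanced by at most $pr/8$ between the start of the stage and $t_1$. This is clear if $t_1$ falls within the push. If $t_1$ falls in the subsequent wait, then $X>0$ at times just after $t_1$. Since $X$ is nonincreasing in that wait, it has been positive since the push ended, so robot $0$ has not moved since then. Hence $R(t_1)\ge R_0-pr/8$, contradicting (8).

*c) The stage ends and (II) is preserved.* While $u=U$ and $g_j\le c$,
$$\frac d{dt}\sum_{i=0}^{j-1}x_i=U-\tau_j\ge U-\theta. \tag{9}$$
Every robot stays within $Gn$ of the anchor. So the push lasts at most $2Gn^2/(U-\theta)$.

If there is no push, robot $0$ moved during the wait, and $X=0$ by Lemma 4. If there is a push, the new estimate is $r'=(1-p/8)r\ge7\rho/8$, and
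$$X\le pr/16+pr/8\le pr'/4.$$
In either case $r'\le(1-p/8)r$. Since initially $r=O(n)$, there are $O(p^{-1}\log n)$ stages with $r>\rho$. Each takes time $O(n^{\nu+1})$.

*d) The last stage completes the sweep.* Now $r\le\rho$, and the wait is safe by (I). By (II), $P+M\le2\rho=c-a$, and this bound persists. Hence $g_i\ge a$ for all $i\le j$.

As long as $X>0$, robot $0$ is at rest, and (II) gives $P+M\ge R\ge3\rho/4$. By (3c),
$$\sum_i w_i^+\ge\lambda n^{1-\nu}(3\rho/4)^\nu.$$
By (6), this lasts at most $O(n^{\nu+1})$. By Lemma 4, $X=0$ is equivalent to the stopping condition $\tau_1\le\theta$. When it holds, $g\in\Omega_{\sigma'}$.

A sweep therefore takes time $O(p^{-1}n^{\nu+1}\log n)$. Theorem 1 and Lemma 3 give the total time, and Lemma 1(a) gives the bounds on links and speeds. $\square$

**Remark 2.** The completed formation repairs small disturbances by itself. Displacing each non-anchor robot from equilibrium by at most $\min\{1-a,c-1\}/2$ leaves the state in the same box $\Omega_\sigma$. It then returns with $u=0$. A new target can be formed without repeating the estimation.

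## V. OPTIMAL FORMATION TIME

In this section the robots start as the *straight chain*, in which $q_{i-1}-q_i=(-1,-1)$ for all $i$. The input may depend on $n$ and on the full model.

### A. Upper bound

**Theorem 3.** Under Assumption 1, let $q^*$ be admissible and $3/n\le\varepsilon\le1$. From the straight chain, an input with components in $\{0,\pm U\}$ forms $q^*$ with accuracy $\varepsilon$ in time $O(n^2/\varepsilon)$. It uses at most $7/\varepsilon$ rectangular pulses per coordinate.

*Proof:* By Lemma 3, it suffices to perform a positive sweep of depth $j$, from any point of $\Omega_\sigma$, with one pulse in time $O(n^2)$. Apply $u=U$ on $[0,s]$ and $u=0$ afterwards. By Lemma 1(a), all gaps stay in $[-c,G]$.

For $t>s$, (4) gives
$$\frac d{dt}\sum_iW(g_i)=-\sum_{i=0}^{n-1}v_i^2.$$
If some $g_i>c$, then $\theta<\tau_i=-(v_0+\dots+v_{i-1})$, so $\sum_l v_l^2\ge\theta^2/n$. The total potential is $O(n)$. Hence there is $T_0=O(n^2)$, independent of $s$, such that all gaps are at most $c$ at some time in $[s,s+T_0]$. By Lemma 1(a), they remain so.

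Let $\mathcal S$ be the set of $s\ge0$ for which $g_j$ exceeds $c$ at some time. It is relatively open by continuous dependence, and it does not contain $0$. By (9), it contains every $s>2Gn^2/(U-\theta)$. Thus $s^*=\inf\mathcal S$ is $O(n^2)$ and does not belong to $\mathcal S$. By Lemma 1(c), the pulse $s^*$ preserves the pattern beyond $j$.

For $s\in\mathcal S$, every link $i\le j$ exceeds $c$ before time $s+T_0$, since otherwise Lemma 1(a) would keep $g_j\le c$. Let $s\downarrow s^*$ within $\mathcal S$. Under the pulse $s^*$, each link $i\le j$ then reaches $c$ by time $s^*+T_0$. All tensions are at least $-\theta$, so the link stays at or above $a$ afterwards, by the mirror image of Lemma 1(b). Hence $g(s^*+T_0)\in\Omega_{\sigma'}$. $\square$

### B. Lower bound

A faster strategy might keep many fronts moving through the chain at once. The next lemma, proved in Appendix D, shows that each distant sign change still has a quadratic cost.

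**Lemma 6.** Let $g(0)\equiv-1$, and let $u$ be any bounded measurable input with $|g_1|\le G$ on $[0,T]$. Suppose there are integers $i_1>\dots>i_K\ge J\ge8$ with $(-1)^{k+1}g_{i_k}(T)\ge a$ for all $k$. Then
$$T\ge\frac{A(K-1)J^2}{192\,U^2},\qquad\text{where } A=\int_{-c}^c\big(\theta-|\phi(y)|\big)\,dy>0.$$

**Theorem 4.** Under Assumption 1, there is $C=C(\phi,G)>0$ with the following property. For $3/n\le\varepsilon\le(1-a)/24$, some admissible target cannot be approached within $\varepsilon n$ from the straight chain before time $Cn^2/\varepsilon$. This holds for every locally bounded measurable input that keeps $\|q_0-q_1\|\le G$, and in particular whenever $\|u\|\le U$.

*Proof:* Let $m=\lceil2\varepsilon n/(1-a)\rceil\le3\varepsilon n/(1-a)$. In the first coordinate, let the target gaps be $+1$ and $-1$ in alternating runs of $m$ links, beginning with $+1$ at the anchor. Let the second coordinate be constant.

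Suppose all robots are within $\varepsilon n$ of this target. On each complete run, the sum of the gaps times the sign of the run is at least $m-2\varepsilon n\ge am$. So the run contains a gap of its own sign with magnitude at least $a$.

At least $K=\lfloor n/(2m)\rfloor$ complete runs lie among the links $i\ge J=\lceil n/2\rceil$. The range of $\varepsilon$ gives $J\ge8$ and $K-1\ge(1-a)/(12\varepsilon)$. Lemma 6 completes the proof. $\square$

## VI. CONCLUSION

With a bistable coupling along common axes, one informed robot can arrange an anchored chain of memoryless followers along any admissible target, to within three rest lengths. For $3/n\le\varepsilon\le(1-a)/24$, the optimal worst-case time from a straight chain under bounded inputs is $\Theta(n^2/\varepsilon)$. For laws of order one, local feedback attains this time up to a factor $\log n$, without knowing the group size or the initial state.

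For laws of higher order, our feedback bound is polynomial but does not match the lower bound. The sweeps also rely on exact measurements and identical coupling laws. Closing that gap and finding the tolerable level of noise remain open.

## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Lemma 2(a).* If $d_i>0$, then $w_i=w_i^+$, so $\Delta w_i\le\Delta(w^+)_i$. If $d_i\le0$, the derivative of $d_i^+$ vanishes wherever it exists. In that case $w_i^+=0$, so $\Delta(w^+)_i\ge0$.

*Lemma 2(b).* Reversing the indices if necessary, assume $z_0=0$ and $z_{m+1}=z_m$. Summation gives $\dot Y\le-z_1\le0$. The weights $f_i=i(2m+1-i)/2$ satisfy $f_0=0$, $f_{m+1}=f_m$, $\Delta f_i=-1$ and $0\le f_i\le n^2$. By (1), $\frac d{dt}\sum f_iy_i\le-\sum z_i$, which gives the integral bound. If $z_i\ge\lambda y_i$, it follows that $\lambda(t-t_0)Y(t)\le n^2Y(t_0)$.

*Lemma 1.* For (a), apply Lemma 2(a) to $g_i-z$ and $\tau_i-\phi(z)$. Summing over the block shows that $\sum_{i=k}^l(g_i-z)^+$ is nonincreasing.

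For (b), we have $\dot g_i\le2|\theta-\phi(g_i)|\le2L|g_i+a|$ with a local Lipschitz constant $L$. Gronwall's inequality keeps $(g_i+a)^+$ at zero.

For (c), part (a) and its mirror image keep $|g_i|\le c$ for $i>j$. Part (b) and its mirror image then keep $\sigma_ig_i\ge a$.

*Lemma 2(c).* By Lemma 1, either initial region is invariant. In it, $g_i-\sigma_i$ and $\tau_i$ have the same sign. Lemma 2(a), used with both signs, gives $\frac d{dt}|g_i-\sigma_i|\le\Delta|\tau|_i$. Now apply (3b) and Lemma 2(b). $\square$

### B. Proof of Lemma 4

Let $e_i=(g_i-c)^+$ and $V=\sum_{i=1}^{n-1}(e_{i+1}-e_i)^+$. Initially $V=0$. At almost every time, the vanishing summands have zero derivative. So $\dot V$ is the sum of $\dot e_l-\dot e_k$ over the maximal strictly increasing stretches $e_k<\dots<e_l$.

At the top of a stretch, $e_l>0$ and $\tau_l\ge\tau_{l\pm1}$, so $\dot e_l\le0$. At the bottom, $\dot e_k=0$ if $e_k=0$. If $e_k>0$, then $\tau_k\le\tau_{k\pm1}$, where for $k=1$ we use $u\ge\tau_1$. In that case $\dot e_k\ge0$. Hence $V\equiv0$, that is, $e_1\ge\dots\ge e_n$.

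If $X>0$, the links with $g_i>c$ therefore form a set $\{1,\dots,k\}$, and $\dot X=v_0-v_k\le v_0$. If $X=0$, then $\dot X=0\le v_0$. During a wait, $X>0$ implies $\tau_1>\theta$, and so $v_0=0$.

Finally, during a safe wait, $z_i=(\tau_i-\theta)^+$ satisfies $z_0=z_1$ and $z_j=0$. Lemma 2(a) gives $\dot e_i\le\Delta z_i$, and (3b) gives $z_i\ge\lambda e_i$. Apply Lemma 2(b) to the links $1,\dots,j-1$. $\square$

### C. Proof of Lemma 5

Put $y_i=d_i^+$ and $z_i=w_i^+\le\Lambda y_i$. Suppose $f_i(s)\in[0,1]$ is nondecreasing in $i$, with $f_i(s)\le1-p$ for $i\le j$ and $f_i(0)=1$ for $i>j$. The boundary terms in (1) are then nonpositive, so
$$\frac d{dt}\sum_if_i(t_1-t)\,y_i\le\sum_i\big(z_i\Delta f_i-y_i\,\partial_sf_i\big). \tag{10}$$
If the right side is nonpositive, integration over $[t_0,t_1]$ proves the lemma. For $\nu>1$, the concave sequence $f_i=\min\{1,i/(j+1)\}$ has all the required properties.

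For $\nu=1$, consider a walk on $\mathbb Z$ that jumps at rate one in each direction. Let $H(m,s)$ be the probability that the walk started at $m\ge0$ has not visited $0$ by time $s$. Then $H(0,s)=0$, and for $m\ge1$ we have $H(m,0)=1$ and $\partial_sH=\Delta H\le0$. Also, $H$ is nondecreasing in $m$.

The reflection principle and the substitution $y=s(1-\cos k)$ give
$$H(1,s)=\frac1\pi\int_0^\pi(1+\cos k)e^{-2s(1-\cos k)}dk=\frac1{\pi\sqrt s}\int_0^{2s}\sqrt{\frac{2-y/s}{y}}\;e^{-2y}dy.$$
Thus $\sqrt s\,H(1,s)$ is nondecreasing. By the choice of $p$,
$$pH(1,\lambda s)\le(1-p)H(1,\Lambda s). \tag{11}$$
Define
$$f_i(s)=\begin{cases}(1-p)\big(1-H(j-i,\Lambda s)\big),&i\le j,\\ 1-p+pH(i-j,\lambda s),&i\ge j.\end{cases}$$
This function has the required bounds and monotonicity. Every summand in (10) is nonpositive:

- For $i<j$, we have $\partial_sf_i=\Lambda\Delta f_i\ge0$ and $z_i\le\Lambda y_i$.
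- For $i=j$, we have $\partial_sf_j=0$, and $\Delta f_j\le0$ by (11).
- For $i>j$, we have $\partial_sf_i=\lambda\Delta f_i\le0$, and $z_i\ge\lambda y_i$ by (3c). $\square$

### D. Proof of Lemma 6

Put $\kappa_k=(-1)^{k+1}$. We bound the weighted dissipation, trace each final sign back to link $1$, and show that the region between consecutive traces uses a fixed share of the bound.

*1) Dissipation.* By (4) and summation by parts,
$$\frac d{dt}\sum_{i=1}^n(i-1)W(g_i)=-\sum_{i=1}^{n-1}\big(i-\tfrac12\big)v_i^2+\frac{\tau_1^2-\tau_n^2}2.$$
The sum on the left is nonnegative and starts at zero. Since $|\tau_1|\le U$,
$$\int_0^T\sum_{i=1}^{n-1}\big(i-\tfrac12\big)v_i^2\le\frac{U^2T}2. \tag{12}$$

*2) Backward paths.* A *path* is a step function from a time interval to the links, with finitely many jumps. At a jump, it occupies all links between its old and new positions, inclusive. We claim that if $g_i(t)>c$, then a path runs backward in time from $(i,t)$ to link $1$ and occupies only points with $g>c$.

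Write $g_i(t)=c+4\beta$. Choose $\delta>0$ so that every gap varies by less than $\beta$ on subintervals of $[0,T]$ of length at most $\delta$. Let $I$ be the maximal block of links containing $i$ on which $g(t)\ge c+2\beta$. If $1\in I$, jump to link $1$ and stop.

Otherwise, on $[t-\delta,t]\cap[0,T]$, the gaps in $I$ exceed $c$ and the bordering gaps are below $c+3\beta$. In particular $t>\delta$, since $g(0)\equiv-1$. Some link of $I$ has $g(t-\delta)\ge c+4\beta$, for otherwise Lemma 1(a) would give $g_i(t)<c+4\beta$. Jump to that link, follow it back to time $t-\delta$, and repeat with the same $\beta$ and $\delta$. The construction cannot reach time $0$, so it reaches link $1$ after finitely many steps. The mirror claim holds for $g<-c$.

*3) Traces.* For each $k$, there is a time at which $\kappa_kg_{i_k}\le-a$. For odd $k$, take time $0$. For even $k$, the trace with index $1$, constructed first, crosses link $i_k$ at a time when $g_{i_k}>c$.

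Let $t^*<T$ be the last such time. By Lemma 1(b), a link adjacent to $i_k$ has $\kappa_kg>c$ at some time in $(t^*,T)$. The *trace* $\xi_k$ follows link $i_k$ backward from $T$ to that time. It then steps to the adjacent link and continues to link $1$ as in step 2. Every point $(i,t)$ that it occupies satisfies
$$\kappa_kg_i(t)>c,\qquad\text{or}\qquad i=i_k\ \text{ and }\ \kappa_kg_i(t)>-a. \tag{13}$$

By (13), consecutive traces have no common point, so they cannot cross. Before the time at which it reaches link $1$, extend each $\xi_k$ by the value $1$. Then $\xi_K\le\dots\le\xi_1$ on $[0,T]$, apart from the jump times.

*4) The cost between two traces.* Let $h(\tau)=(\theta-|\tau|)^+$. The function $h\circ\phi$ is even, vanishes outside $(-c,c)$, and has integral $A$. For $k<K$ and $1<i<J$, define
$$F_{k,i}(t)=\begin{cases}0,&i\ge\xi_k(t),\\ \displaystyle\int_{\kappa_kg_i(t)}^ch(\phi(y))\,dy,&\xi_{k+1}(t)<i<\xi_k(t),\\ A,&i\le\xi_{k+1}(t).\end{cases}$$
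Link $i$ changes case only when one of the two traces occupies it. By (13), the adjoining formulas then agree. Thus $F_{k,i}$ is absolutely continuous, with $F_{k,i}(0)=0$ and $F_{k,i}(T)=A$.

Put $\omega_i=(\min\{i-J/2,\ J-i\})^+$ and $b_i=\omega_ih(\tau_i)$. By (13) and the support of $\omega$, $b_i$ vanishes at $i=\xi_k$ and at $i=\xi_{k+1}$. Therefore
$$\frac d{dt}\sum_{1<i<J}\omega_iF_{k,i}=-\kappa_k\sum_{\xi_{k+1}<i<\xi_k}b_i(v_{i-1}-v_i)=-\kappa_k\sum_{\xi_{k+1}\le i<\xi_k}(b_{i+1}-b_i)v_i.$$
The last index ranges are disjoint for different $k$. Integrating and summing over $k$ gives
$$(K-1)A\sum_i\omega_i\le\int_0^T\sum_{i=1}^{n-1}|b_{i+1}-b_i|\,|v_i|. \tag{14}$$

Only indices with $(J-1)/2\le i<J$ contribute on the right. For these, $i-\frac12\ge J/4$ and $|b_{i+1}-b_i|\le\frac J4|v_i|+\theta$. Hence
$$|b_{i+1}-b_i|\,|v_i|\le\frac{5J}4v_i^2+\frac{\theta^2}{4J}\le5\big(i-\tfrac12\big)v_i^2+\frac{\theta^2}{4J}.$$
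By (12), the right side of (14) is at most $3U^2T$. At least $J/8$ indices have $\omega_i\ge J/8$, so $\sum\omega_i\ge J^2/64$. This proves the lemma. $\square$
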